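# A short proof of the rank-dependent convergence estimate for the cyclic Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a consistent linear system $Ax=b$ and a starting vector in $\mathrm{Ran}(A^H)$, Oswald and Zhou bounded the error reduction per sweep of the suitably relaxed cyclic Kaczmarz method in terms of the essential condition number and the logarithm of the rank of $A$. We give a short, self-contained proof of their theorem, for complex matrices and any positive row scaling, with an explicit relaxation parameter and constant. The logarithm is obtained from the Cauchy–Schwarz inequality and the fact that powers of a strictly triangular matrix have trace zero.

*MSC:* 65F10, 15A60

*Keywords:* Kaczmarz method, cyclic ordering, triangular truncation, condition number

## 1. Introduction

This note returns to the main result of Oswald and Zhou [1, Theorem 4], with the aim of simplifying its proof.

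Let $A\in\mathbb C^{m\times n}$ have rank $r\ge1$ and rows $\underline a_1,\dots,\underline a_m$, and let $D=\mathrm{diag}(d_1,\dots,d_m)$ with arbitrary $d_i>0$. The cyclic Kaczmarz iteration for $Ax=b$, with row scaling $D$ and relaxation parameter $\omega$, reads

$$
x^{j+1}=x^j+\omega\,\frac{b_{i_j}-\underline a_{i_j}x^j}{d_{i_j}}\,\underline a_{i_j}^H,
\qquad i_j=(j\bmod m)+1,\quad j\ge0. \tag{1}
$$

We write $\bar x^\ell=x^{\ell m}$ for the iterate after $\ell$ sweeps, and $x_{LS}=A^\dagger b$. The smallest and largest nonzero eigenvalues of $A^HD^{-1}A$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\bar\kappa=\lambda_{\max}/\lambda_{\min}$ is its essential condition number. Under the standing assumptions $b\in\mathrm{Ran}(A)$ and $x^0\in\mathrm{Ran}(A^H)$ of [1, Section 3.1], the theorem in question says that $\omega$ can be chosen such that

$$
\|x_{LS}-\bar x^\ell\|_2^2\le\left(1-\frac{C}{(\ln r+1)\,\bar\kappa}\right)^{\ell}\|x_{LS}-x^0\|_2^2,\qquad \ell\ge1, \tag{2}
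$$

with an absolute constant $C>0$.

The difficulty in (2) is to bound the spectral norm of the strictly lower triangular part $L$ of a positive semi-definite $m\times m$ matrix $B$ of rank $r$. Recursive splitting into blocks gives $\|L\|_2\le\frac12\lfloor\log_2(2m)\rfloor\|B\|_2$, and logarithmic growth cannot be avoided, see [2,3]. In [1], the size $m$ is replaced by $r$ with the help of Macaev's theorem on Volterra operators [4], including the growth in $p$ of its constant in the Schatten $p$-norm. Recently, in a study of the unrelaxed method for real matrices with normalized rows, Yu and Diakonikolas [5] gave the explicit bound

$$
\|L\|_2\le\left(1+\tfrac12\lceil\log_2r\rceil\right)\|B\|_2. \tag{3}
$$

This is also the bound that recursive splitting yields if the cuts balance the traces of the blocks instead of their sizes. Such an argument needs a rule for placing the cuts, an estimate for the off-diagonal blocks, and a separate estimate for the blocks at which the recursion stops.

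Our proof uses neither Schatten norm inequalities nor a splitting into blocks. It rests on one observation: if $\|L+L^H\|_2\le1$, then the largest Frobenius norm $M_q$ of a product of $q$ factors $L$ or $L^H$ satisfies $M_q\le qM_{q-1}$.

Two classical ideas go into this observation. The use of $\mathrm{tr}\,L^{2q}=0$ is the matrix form of M. Riesz's argument for conjugate functions [6]. Its operator versions rely on Hölder's inequality for traces, see, e.g., [7]. Applying the Cauchy–Schwarz inequality to an extremal product is a device from Dyson's proof of the Golden–Thompson inequality, see [8]. Combining the two makes Hölder's inequality unnecessary. We are not aware of an earlier appearance of the resulting recursion.

Section 2 contains the estimate for triangular matrices (Theorem 1). In Section 3 we deduce (2) with $C=1/4$ (Theorem 2). None of the cited results is used in the proofs.

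## 2. Norms of triangular matrices

The spectral and Frobenius norms of a matrix are denoted by $\|\cdot\|_2$ and $\|\cdot\|_F$.

**Theorem 1.** *Let $L\in\mathbb C^{m\times m}$ be strictly lower triangular, and assume that $\|L+L^H\|_2\le1$. Then*

$$
\|L\|_2\le2\ln(1+\|L\|_F). \tag{4}
$$

**Proof.** Set $E=L+L^H$. A *word of length* $q$ is a product of $q$ factors, each of which is $L$ or $L^H$. Let $M_q$ be the largest Frobenius norm of such a word. We claim that

$$
M_q\le qM_{q-1},\qquad q\ge2. \tag{5}
$$

Take a word $U$ of length $q$ with $\|U\|_F=M_q$. Exactly $q$ of the $2q$ factors of the word $U^HU$ are $L^H$. Replace them by $-L$, one at a time. These $q$ steps take the trace from $\mathrm{tr}(U^HU)=M_q^2$ to $\pm\mathrm{tr}\,L^{2q}=0$.

Since $L^H-(-L)=E$ and the trace is invariant under cyclic shifts, each step changes the trace by a term $\pm\mathrm{tr}(EVW)$. Here the other $2q-1$ factors, read cyclically, have been grouped into words $V$ and $W$ of lengths $q$ and $q-1$. By the Cauchy–Schwarz inequality and $\|E\|_2\le1$,

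$$
|\mathrm{tr}(EVW)|\le\|EV\|_F\|W\|_F\le M_qM_{q-1}.
$$

Hence $M_q^2\le qM_qM_{q-1}$, and (5) follows.

The alternating word $U=\cdots LL^HL$ of length $q$ satisfies $\|U\|_F^2=\mathrm{tr}\big((L^HL)^q\big)\ge\|L\|_2^{2q}$. Since $M_1=\|L\|_F$, (5) gives $\|L\|_2^q\le M_q\le q!\,\|L\|_F$ for all $q\ge1$. Therefore

$$
\exp\left(\tfrac12\|L\|_2\right)-1=\sum_{q\ge1}\frac{\|L\|_2^q}{2^q\,q!}\le\|L\|_F,
$$

which is (4). □

**Remarks.** 1) As an illustration, for $q=2$ and $U=L^HL$ the two replacements amount to the identity

$$
\mathrm{tr}(L^HLL^HL)=\mathrm{tr}(E\cdot LL^H\cdot L)-\mathrm{tr}(E\cdot LL\cdot L)+\mathrm{tr}\,L^4 .
$$

The triangular shape of $L$ serves only to make the last term vanish.

## 3. Application to Kaczmarz iterations

We keep the notation of Section 1, and set

$$
\Lambda=\ln(r+2),\qquad \gamma=\max_{1\le i\le m}\frac{\|\underline a_i\|_2^2}{d_i}.
$$

The passage from a triangular matrix to the error of one sweep, given by (9) and (10) below, is standard. It appears in operator form in [1–3], and row by row for $\omega=1$ in [5, Lemma 1].

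**Theorem 2.** *Let $A\in\mathbb C^{m\times n}$ have rank $r\ge1$, let $D$ be a positive diagonal matrix, and assume that $b\in\mathrm{Ran}(A)$ and $x^0\in\mathrm{Ran}(A^H)$.*

a) *For $0<\omega<2/\gamma$, the iteration (1) satisfies*

$$
\|x_{LS}-\bar x^\ell\|_2^2\le\left(1-\frac{\omega(2-\omega\gamma)\lambda_{\min}}{(1+\omega\lambda_{\max}\Lambda)^2}\right)^{\ell}\|x_{LS}-x^0\|_2^2,\qquad\ell\ge1. \tag{6}
$$

b) *For $\omega=1/((1+\Lambda)\lambda_{\max})$, it satisfies*

$$
\|x_{LS}-\bar x^\ell\|_2^2\le\left(1-\frac{1}{(1+2\ln(r+2))\,\bar\kappa}\right)^{\ell}\|x_{LS}-x^0\|_2^2,\qquad\ell\ge1. \tag{7}
$$

*In particular, (2) holds with $C=1/4$.*

**Proof.** Multiplying $D$ and $\omega$ by the same positive number changes neither (1) nor the assertions, so we may assume $\lambda_{\max}=1$. Let $G=D^{-1/2}A$ have rows $g_i$, and let $L$ be the strictly lower triangular part of $B=GG^H$.

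The matrix $B$ has rank $r$, and its eigenvalues lie in $[0,1]$. So do its diagonal entries $\|g_i\|_2^2$, and in particular $\gamma\le1$. It follows that

$$
-I\le L+L^H=B-\mathrm{diag}(B)\le I,\qquad 2\|L\|_F^2\le\|B\|_F^2\le r.
$$

Theorem 1 and the inequality $(1+t)^2\le2+2t^2$ give

$$
\|L\|_2\le\ln(2+2\|L\|_F^2)\le\Lambda. \tag{8}
$$

Now consider the first sweep. Since $Ax_{LS}=b$, the errors $e^i=x_{LS}-x^i$ satisfy

$$
e^i=e^{i-1}-\omega c_ig_i^H,\qquad c_i:=g_ie^{i-1},\qquad i=1,\dots,m,
$$

and all of them lie in $\mathrm{Ran}(A^H)=\mathrm{Ran}(G^H)$. Let $c=(c_1,\dots,c_m)^T$. Summing the identities $\|e^{i-1}\|_2^2-\|e^i\|_2^2=\omega(2-\omega\|g_i\|_2^2)|c_i|^2$, we obtain

$$
\|e^0\|_2^2-\|e^m\|_2^2\ge\omega(2-\omega\gamma)\|c\|_2^2. \tag{9}
$$

Multiplying $e^0=e^{i-1}+\omega\sum_{j<i}c_jg_j^H$ from the left by $g_i$, for each $i$, we obtain

$$
Ge^0=(I+\omega L)c. \tag{10}
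$$

As $e^0\in\mathrm{Ran}(G^H)$, (8) and (10) imply

$$
\lambda_{\min}\|e^0\|_2^2\le\|Ge^0\|_2^2\le(1+\omega\Lambda)^2\|c\|_2^2.
$$

Inserting this into (9) proves (6) for $\ell=1$. The same argument applies to every later sweep, and a) follows.

For $\omega=1/(1+\Lambda)$ we have $\omega<2/\gamma$ and

$$
\frac{\omega(2-\omega\gamma)}{(1+\omega\Lambda)^2}\ge\frac{\omega(2-\omega)}{(1+\omega\Lambda)^2}=\frac1{1+2\Lambda}.
$$

Since $\lambda_{\min}=1/\bar\kappa$, this gives (7). Finally, $1+2\ln(r+2)\le1+2\ln3+2\ln r\le4(\ln r+1)$, so (2) holds with $C=1/4$. □

**Remarks.** 2) For the classical scaling $d_i=\|\underline a_i\|_2^2$ of a matrix without zero rows we have $\gamma=1$. Part a) then covers the whole range $0<\omega<2$.

3) The rank enters (8) only as an upper bound for $\|B\|_F^2$. Thus (6) and (7) remain valid if $r$ is replaced, also in $\Lambda$, by $\sum_k(\lambda_k/\lambda_{\max})^2\le r$, where the $\lambda_k$ are the eigenvalues of $A^HD^{-1}A$.

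4) We have not optimized the constants. The factor $\ln(r+2)$ in (8) is smaller than the factor in (3) for small $r$, and larger for large $r$, with ratio tending to $2\ln2$. This affects only the value of the constant $C$ in (2), which is left unspecified in [1].
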